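# Short Convergence Proofs for Regularized Stochastic Approximation of Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the almost sure convergence theorems of Koshal, Nedić and Shanbhag for two single-projection methods for Cartesian stochastic variational inequalities. Throughout, the problem is solvable, the noise is unbiased, and the conditional variances of the noise steps are summable. For the *iterative Tikhonov method*, we replace the usual tracking of the regularization path by a Lyapunov function built from two fixed points. This yields convergence to the least-norm solution for continuous monotone maps of linear growth, with partially coordinated stepsizes and a regularization parameter that decreases to zero. The conditions on the increments of that parameter are not needed. For the *iterative proximal-point method*, with a strictly monotone Lipschitz map and the original parameter conditions, one use of convexity replaces the estimates of the proximal cross terms.

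## I. Introduction

We study the variational inequality $\mathrm{VI}(K,F)$ of finding $x\in K=K_1\times\cdots\times K_N$ such that

$$F(x)^T(z-x)\ge 0\qquad\text{for all } z\in K, \tag{1}$$

where $F$ is monotone and can be evaluated only with noise. Block $i$ is controlled by a user who selects its own algorithm parameters, as happens in multiuser optimization and in Nash games. Koshal, Nedić and Shanbhag [1] proved the almost sure convergence of two methods in this setting. Their iterative Tikhonov method covers monotone Lipschitz maps [1, Propositions 1 and 2], and their iterative proximal-point method covers strictly monotone Lipschitz maps [1, Proposition 3].

Iterative Tikhonov regularization goes back to Bakushinskii and Polyak [2] and to Bruck [3]. The standard analysis follows the solutions $y^k$ of the regularized problems. It shows that $\{y^k\}$ is bounded and convergent, bounds the increments $\|y^k-y^{k-1}\|$, and estimates the progress of one step toward $y^k$. It then changes the target by a weighted Young inequality and checks that the progress exceeds the cost of the change. This is the route of [1], and tracking remains the method of recent work [4], [5]. The shortest version we know is that of Tatarenko and Hacker [5], who prove mean-square convergence of a related method on a compact set with common parameters. It uses all of these steps. Chen [6] tracks a regularized residual for the deterministic unconstrained method, which requires a contraction estimate, a bound on the iterates and a bound on the drift.

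Our arguments are as follows.

1) *Iterative Tikhonov method:* Let $x^*$ be the least-norm solution. We fix a single $\delta>0$, let $y$ solve $\mathrm{VI}(K,F+\delta I)$, and use
$$V_k(x)=\|x-x^*\|^2+\frac{\varepsilon_k}{\delta}\|x-y\|^2 .$$
Since the regularization parameter $\varepsilon_k$ is nonincreasing, $V_{k+1}\le V_k$. There is thus no moving target, no increment bound and no Young inequality to balance. One expansion of $V_k$ proves convergence, without a prior bound on the iterates or on the path. The sequence $\{y^k\}$ appears only afterwards, when we recover the statements of [1].

2) *Iterative proximal-point method:* We keep the Lyapunov function of [1], in blockwise form. We apply convexity before expanding any square, so the cross terms involving $x^k-x^{k-1}$ never arise.

Several ingredients have precedents. Shioji and Takahashi [7] compare Halpern iterates with a fixed regularized point, after first proving that successive iterates approach each other. Cominetti, Peypouquet and Sorin [8] show, for the deterministic continuous-time flow, that a vanishing nonintegrable parameter of bounded variation suffices. The truncated distance in Lemma 2 is a classical device associated with Dvoretzky's theorem [9], [10]; see [11] for recent results on convergence to a bounded set. We are not aware of an earlier use of $V_k$.

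Section II states the assumptions and the probabilistic tools. Sections III and IV treat the two methods, and Section V concludes.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\Pi_X$ for the projection onto $X$, and $t_+=\max\{t,0\}$. For user parameters $a_{k,i}$, we set $a_k=\min_i a_{k,i}$ and $\bar a_k=\max_i a_{k,i}$. We abbreviate *almost surely* to a.s.

## II. Problem Description

At iteration $k$, user $i$ observes $F_i(x^k)+w_i^k$ and uses a stepsize $\alpha_{k,i}>0$. Let $A_k$ be the diagonal matrix that multiplies block $i$ by $\alpha_{k,i}$. Let $\mathcal F_k$ be the $\sigma$-field generated by the initial data and $w^0,\dots,w^{k-1}$. All algorithm parameters are deterministic; if they are drawn independently before the run, we condition on them.

**Assumption 1.**

*(a) Each $K_i\subseteq\mathbb R^{n_i}$ is closed and convex, and $\mathrm{VI}(K,F)$ has a solution.*

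*(b) $F$ is continuous and monotone on $K$, and $\|F(x)\|\le M(1+\|x\|)$ on $K$ for some $M$.*

*(c) Almost surely, $\mathbb E[w^k\mid\mathcal F_k]=0$ and $\sum_k\sigma_k<\infty$, where $\sigma_k=\bar\alpha_k^2\,\mathbb E[\|w^k\|^2\mid\mathcal F_k]$.*

Every monotone Lipschitz map satisfies (b). We use two textbook facts about a continuous map on a nonempty closed convex set [12, Section 2.3]. If the map is strongly monotone, its variational inequality has exactly one solution. If it is monotone, the solution set is closed and convex. In particular, $\mathrm{VI}(K,F)$ has a unique least-norm solution $x^*$.

The only probabilistic result we quote is the Robbins–Siegmund theorem [10].

**Lemma 1.** *Let $Z_k,\tau_k,p_k,q_k$ be finite, nonnegative and $\mathcal F_k$-measurable, with $\sum_k(\tau_k+q_k)<\infty$ a.s. Suppose that, from some deterministic index on,*
$$\mathbb E[Z_{k+1}\mid\mathcal F_k]\le(1+\tau_k)Z_k-p_k+q_k .$$
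*Then, a.s., $Z_k$ has a finite limit and $\sum_kp_k<\infty$.*

Applying it to the squared distance from a ball gives the following.

**Lemma 2.** *Let the scalars $v_k\ge0$ and the vectors $U^k$ be $\mathcal F_k$-measurable. Let $\mathbb E[\zeta^k\mid\mathcal F_k]=0$ and $\sum_k\mathbb E[\|\zeta^k\|^2\mid\mathcal F_k]<\infty$ a.s. Suppose that, from some deterministic index on,*
$$v_{k+1}\le\|U^k-\zeta^k\|^2,\qquad \|U^k\|^2\le(1-\gamma_k)v_k+\gamma_kr^2,$$
*where $r>0$ and $\gamma_k\in[0,1]$ are deterministic and $\sum_k\gamma_k=\infty$. Then $\limsup_k v_k\le r^2$ a.s.*

*Proof:* The function $\phi(t)=(\sqrt t-r)_+^2$ has derivative $(1-r/\sqrt t)_+$, so it is nondecreasing and convex. Moreover, $\phi(r^2)=0$, and $\phi(\|U\|^2)$ is the squared distance from $U$ to the ball $B$ of radius $r$ about the origin. Hence $\phi(v_{k+1})\le\|U^k-\Pi_B[U^k]-\zeta^k\|^2$, and

$$\mathbb E[\phi(v_{k+1})\mid\mathcal F_k]\le\phi(\|U^k\|^2)+\mathbb E[\|\zeta^k\|^2\mid\mathcal F_k]\le(1-\gamma_k)\phi(v_k)+\mathbb E[\|\zeta^k\|^2\mid\mathcal F_k].$$

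By Lemma 1, $\phi(v_k)$ converges and $\sum_k\gamma_k\phi(v_k)<\infty$ a.s. The limit is therefore zero. ■

## III. The Iterative Tikhonov Scheme

Let $\varepsilon_{k,i}>0$ be the regularization parameters, and let $E_k$ multiply block $i$ by $\varepsilon_{k,i}$. Starting from $x^0\in K$, the partially coordinated Tikhonov method of [1] is

$$x^{k+1}=\Pi_K\big[x^k-A_k\big(F(x^k)+E_kx^k+w^k\big)\big]. \tag{PITR}$$

### *A. A Fixed Comparison Point*

The convergence proof rests on one inequality.

**Lemma 3.** *Let Assumption 1(a),(b) hold, and let $r>0$. There are $y\in K$ and $\delta>0$ such that, for all $x\in K$ and $\varepsilon>0$,*

$$2(F(x)+\varepsilon x)^T(x-x^*)+\frac{2\varepsilon}{\delta}F(x)^T(x-y)\ \ge\ \varepsilon\Big(\|x-x^*\|^2+\|x-y\|^2-\frac{r^2}{2}\Big). \tag{2}$$

*Proof:* Let $y_\delta$ solve $\mathrm{VI}(K,F+\delta I)$. By continuity, any accumulation point of $y_\delta$ as $\delta\to0$ solves (1), so $\liminf_{\delta\to0}\|y_\delta\|\ge\|x^*\|$. Fix $\delta$ such that $y=y_\delta$ satisfies $\|y\|^2-\|x^*\|^2\ge-r^2/2$. For $x\in K$, monotonicity gives

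$$\begin{aligned}F(x)^T(x-x^*)&\ge F(x^*)^T(x-x^*)\ge0,\\ F(x)^T(x-y)&\ge F(y)^T(x-y)\ge-\delta\,y^T(x-y).\end{aligned} \tag{3}$$

The left side of (2) is therefore at least $\varepsilon$ times

$$2x^T(x-x^*)-2y^T(x-y)=\|x-x^*\|^2+\|x-y\|^2+\|y\|^2-\|x^*\|^2. \qquad ■$$

### *B. Almost Sure Convergence*

**Assumption 2.** *With $\gamma_k=\alpha_k\varepsilon_k$:*

*(a) $\{\varepsilon_k\}$ is nonincreasing, $\varepsilon_k\to0$, and $\bar\varepsilon_k/\varepsilon_k\to1$;*

*(b) $\bar\alpha_k^2=o(\gamma_k)$ and $\bar\alpha_k-\alpha_k=o(\gamma_k)$;*

*(c) $\sum_k\gamma_k=\infty$.*

Part (b) gives $\alpha_k=o(\varepsilon_k)$, so $\gamma_k\to0$.

**Proposition 1.** *Under Assumptions 1 and 2, the iterates of (PITR) converge a.s. to the least-norm solution $x^*$.*

*Proof:* Fix $r>0$ and take $y,\delta$ from Lemma 3. Define

$$\lambda_k=\varepsilon_k/\delta,\qquad V_k(x)=\|x-x^*\|^2+\lambda_k\|x-y\|^2,\qquad g_k(x)=A_k(F(x)+E_kx).$$

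Below, each $o(\gamma_k)$ is deterministic and independent of $x\in K$. By Assumption 2, $\|A_k-\alpha_kI\|=o(\gamma_k)$ and $\alpha_k\|E_k-\varepsilon_kI\|=o(\gamma_k)$, and also $\|A_k\|^2=o(\gamma_k)$. Since $F$ has linear growth, it follows that

$$\|g_k(x)-\alpha_k(F(x)+\varepsilon_kx)\|\le o(\gamma_k)(1+\|x-y\|),\qquad \|g_k(x)\|^2\le o(\gamma_k)(1+\|x-y\|^2). \tag{4}$$

We expand $V_k$, and then use (4) and (2):

$$\begin{aligned}
&V_k(x-g_k(x))-V_k(x)\\
&\quad=-2g_k(x)^T\big(x-x^*+\lambda_k(x-y)\big)+(1+\lambda_k)\|g_k(x)\|^2\\
&\quad\le-2\alpha_k(F(x)+\varepsilon_kx)^T(x-x^*)-2\alpha_k\lambda_kF(x)^T(x-y)+o(\gamma_k)(1+\|x-y\|^2)\\
&\quad\le-\gamma_k\big(\|x-x^*\|^2+\|x-y\|^2-r^2/2\big)+o(\gamma_k)(1+\|x-y\|^2).
\end{aligned}$$

In the first inequality, the term $-2\gamma_k\lambda_kx^T(x-y)$ joins the remainder because $\lambda_k\to0$. For large $k$, the final $o(\gamma_k)$ is at most $\gamma_k\min\{1-\lambda_k,\ r^2/2\}$. For these $k$,

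$$V_k(x-g_k(x))\le(1-\gamma_k)V_k(x)+\gamma_kr^2\qquad\text{for all }x\in K. \tag{5}$$

Now write $x^{k+1}=\Pi_K[u^k-e^k]$, where $u^k=x^k-g_k(x^k)$ and $e^k=A_kw^k$. We have $\lambda_{k+1}\le\lambda_k$, and projection onto $K$ does not increase the distance to $x^*$ or to $y$. Hence

$$V_{k+1}(x^{k+1})\le V_k(u^k-e^k)=\|U^k-\zeta^k\|^2,$$

where $U^k=\big(u^k-x^*,\sqrt{\lambda_k}\,(u^k-y)\big)$ and $\zeta^k=\big(e^k,\sqrt{\lambda_k}\,e^k\big)$. The quantity $\|U^k\|^2=V_k(u^k)$ is bounded by (5). The vector $\zeta^k$ has conditional mean zero, and $\mathbb E[\|\zeta^k\|^2\mid\mathcal F_k]\le(1+\lambda_0)\sigma_k$. Lemma 2 with $v_k=V_k(x^k)$ gives $\limsup_k\|x^k-x^*\|^2\le r^2$ a.s. Taking $r=1,\frac12,\frac13,\dots$ completes the proof. ■

### *C. Recovering the Original Statements*

Proposition 1 of [1] is phrased in terms of the solution $y^k$ of $\mathrm{VI}(K,F+E_k)$. The classical argument for $y^k\to x^*$ gives that formulation.

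**Corollary 1.** *Under Assumptions 1 and 2, $y^k\to x^*$, and hence $\|x^k-y^{k-1}\|\to0$ a.s.*

*Proof:* The first line of (3) and the definition of $y^k$ give
$$0\le F(y^k)^T(y^k-x^*)\le(E_ky^k)^T(x^*-y^k).$$
Thus $\|y^k\|\le(\bar\varepsilon_k/\varepsilon_k)\|x^*\|$. So $\{y^k\}$ is bounded, and each accumulation point is a solution of norm at most $\|x^*\|$, which must be $x^*$. ■

We next compare hypotheses. Those of [1] include Assumption 1, with $F$ Lipschitz with constant $L$. They require each $\varepsilon_{k,i}$ to decrease to zero, $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$. With $\Delta_k=(\bar\varepsilon_{k-1}-\varepsilon_k)/\varepsilon_k$, parts (a) and (e) of [1, Assumption 2] read

$$\frac{\bar\alpha_k^2(\bar\varepsilon_k+L)^2}{\gamma_k}\to0,\qquad\frac{\bar\alpha_k-\alpha_k}{\gamma_k}\to0,\qquad\frac{\Delta_k^2}{\gamma_k}\Big(1+\frac1{\gamma_k}\Big)\to0. \tag{6}$$

For $L>0$, the first two limits give Assumption 2(b). The third gives $\Delta_k=o(\gamma_k)$. Since $0\le\bar\varepsilon_k/\varepsilon_k-1\le\Delta_k$, Assumption 2(a) holds as well. Thus Propositions 1 and 2 and Corollary 1 of [1] all follow. We have not used [1, Assumption 2(d)] or the first half of [1, Assumption 2(f)].

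*Remark (the value $L=0$).* Lipschitz constants are normally taken positive. If $L=0$ is admitted in (6), then $F$ is a constant vector and $\bar\alpha_k^2=o(\gamma_k)$ may fail. The conclusions still hold. Neither $y^k\to x^*$ nor the first bound in (4) uses the lost condition. Put $d=x^{k+1}-x^*$. The definition of $y^k$ and the inequality $F^T(y^k-x^*)\ge0$ give
$$\alpha_k(F+E_ky^k)^Td\ge-\rho_k,\qquad \rho_k=\alpha_k\big|(E_ky^k)^T(y^k-x^*)\big|=o(\gamma_k).$$
Add the projection inequality $(u^k-e^k-x^{k+1})^Td\ge0$, and set $h^k=u^k-x^*+\alpha_k(F+E_ky^k)$. This yields $\|d\|^2\le(h^k-e^k)^Td+\rho_k$, and so $\|d\|^2\le\|h^k-e^k\|^2+2\rho_k$. By (4), $h^k$ lies within $o(\gamma_k)(1+\|x^k-x^*\|)$ of $(1-\gamma_k)(x^k-x^*)$. Hence $\|h^k\|^2\le(1-\gamma_k)\|x^k-x^*\|^2+o(\gamma_k)$ for large $k$. Lemma 2 now applies for every $r>0$, with $v_k=\|x^k-x^*\|^2$, $U^k=(h^k,\sqrt{2\rho_k})$ and $\zeta^k=(e^k,0)$.

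As an example, take $\alpha_{k,i}=(k+\eta_i)^{-a}$ and $\varepsilon_{k,i}=(k+\eta_i')^{-b}$ with positive offsets. Then $\gamma_k\sim k^{-a-b}$ and $\bar\alpha_k-\alpha_k=O(k^{-a-1})$, so Assumption 2 holds when $0<b<a$ and $a+b\le1$. For unbiased noise of bounded conditional variance, Assumption 1(c) holds when $a>1/2$. The endpoint $a+b=1$ is excluded by (6), because $\Delta_k\ge\varepsilon_{k-1}/\varepsilon_k-1\sim b/k$.

## IV. The Iterative Proximal-Point Scheme

Given $x^{-1},x^0\in K$ and parameters $\theta_{k,i}>0$, the second method of [1] is

$$x_i^{k+1}=\Pi_{K_i}\big[x_i^k-\alpha_{k,i}\big(F_i(x^k)+\theta_{k,i}(x_i^k-x_i^{k-1})+w_i^k\big)\big]. \tag{PIPP}$$

As noted in [1], the step starts from a convex combination of the last two iterates. The older iterate has weight $\beta_{k,i}=\alpha_{k,i}\theta_{k,i}$. We base the proof on this observation.

**Assumption 3.** *The map $F$ is strictly monotone and $L$-Lipschitz on $K$, and:*

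*(a) there is $\kappa<1$ such that $\beta_{k,i}\le\kappa$ and $\beta_{k,i}\le(1+2L^2\bar\alpha_k^2)\beta_{k-1,i}$ for all $i$ and all large $k$;*

*(b) $\sum_k\alpha_k=\infty$, $\sum_k\bar\alpha_k^2<\infty$ and $\sum_k(\bar\alpha_k-\alpha_k)<\infty$.*

Part (b) is equivalent to [1, Assumption 3(b),(c)]. Assumption 3(a) of [1] states that
$$\bar\alpha_k\bar\theta_k\le(1+2L^2\bar\alpha_k^2)\alpha_{k-1}\theta_{k-1},\qquad \frac{(\bar\alpha_k\bar\theta_k)^2}{\alpha_k\theta_k}\to c<\frac12 .$$
It implies part (a) with $\kappa=1/2$, since $\alpha_k\theta_k\le\beta_{k,i}\le\bar\alpha_k\bar\theta_k\le(\bar\alpha_k\bar\theta_k)^2/(\alpha_k\theta_k)$. The next result therefore contains Proposition 3 and Corollary 2 of [1].

**Proposition 2.** *Under Assumptions 1 and 3, the iterates of (PIPP) converge a.s. to the unique solution $x^*$.*

*Proof:* Put $d^k=x^k-x^*$, $G^k=F(x^k)-F(x^*)$ and $s^k=A_k(G^k+w^k)$. Since $K$ is a product, $x_i^*=\Pi_{K_i}[x_i^*-\alpha_{k,i}F_i(x^*)]$. Let $k$ be large and write $\beta=\beta_{k,i}$. Nonexpansiveness of the projection and convexity of the squared norm give

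$$\begin{aligned}
\|d_i^{k+1}\|^2&\le\Big\|(1-\beta)\Big(d_i^k-\frac{s_i^k}{1-\beta}\Big)+\beta d_i^{k-1}\Big\|^2\\
&\le(1-\beta)\|d_i^k\|^2+\beta\|d_i^{k-1}\|^2-2(d_i^k)^Ts_i^k+\frac{\|s_i^k\|^2}{1-\kappa}.
\end{aligned}$$

Add $\beta\|d_i^k\|^2$ to both sides and sum over $i$. For $W_k=\|d^k\|^2+\sum_i\beta_{k-1,i}\|d_i^{k-1}\|^2$, Assumption 3(a) yields

$$W_{k+1}\le(1+2L^2\bar\alpha_k^2)W_k-2(d^k)^Ts^k+\frac{\|s^k\|^2}{1-\kappa}.$$

Given $\mathcal F_k$, the mean of $(d^k)^Ts^k$ is at least $\alpha_k(d^k)^TG^k-L(\bar\alpha_k-\alpha_k)\|d^k\|^2$. The mean of $\|s^k\|^2$ is at most $L^2\bar\alpha_k^2\|d^k\|^2+\sigma_k$. Therefore

$$\mathbb E[W_{k+1}\mid\mathcal F_k]\le(1+\tau_k)W_k-2\alpha_k(d^k)^TG^k+\frac{\sigma_k}{1-\kappa},$$

where $\tau_k=\big(2+\frac1{1-\kappa}\big)L^2\bar\alpha_k^2+2L(\bar\alpha_k-\alpha_k)$ is summable and $(d^k)^TG^k\ge0$.

By Lemma 1, a.s., $W_k$ has a finite limit $W$ and $\sum_k\alpha_k(d^k)^TG^k<\infty$. On this event $\{x^k\}$ is bounded, and it has a convergent subsequence along which $(d^k)^TG^k\to0$. By continuity and strict monotonicity, the limit of that subsequence is $x^*$. Passing to the limit along it in $W_k\le\|d^k\|^2+\kappa W_{k-1}$ gives $W\le\kappa W$. Hence $W=0$ and $x^k\to x^*$. ■

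## V. Concluding Remarks

The Tikhonov theorem of [1] follows from comparing the iterates with two fixed points. The two monotonicity inequalities (3) combine through an exact quadratic identity, and the decrease of $\varepsilon_k$, which produces an error term in tracking proofs, here only lowers the Lyapunov function. The proximal-point theorem follows from a single convexity inequality and the Robbins–Siegmund theorem. Like the results of [1], ours are asymptotic and give no rate of convergence.
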